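# Finite termination of inductive fault-tolerant control synthesis: A proof without Lipschitz estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterexample guided inductive synthesis (CEGIS) designs saturated fault-tolerant controllers by alternating a semidefinite program with a global search for the worst-case model. Masti, Grande, Peruffo and Fabiani showed that, for a discrete-time linear system with matrices in a compact set, this loop either declares infeasibility or returns a quadratic control Lyapunov function after finitely many steps. We give a short, self-contained proof of their theorem. Both termination and the Lyapunov decrease on the returned ellipsoid are read off one scalar identity. No eigenvalue perturbation result, bound on the gains, Schur complement or convex hull lemma for the saturation is needed. With an exact verifier, as in the original algorithm, the same argument bounds the number of iterations by $(1+2\eta/\varepsilon)^d$. Here $\eta$ and $\varepsilon$ are the learner's hyperparameters, and $d$ is the dimension of the span of the uncertainty set.

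## 1 Introduction

A passive fault-tolerant control (PFTC) law is a single feedback that must stabilise a plant in all of its fault modes. Since the efficiency of an actuator varies continuously, the design involves infinitely many linear matrix inequalities (LMIs). CEGIS handles them a few at a time: a *learner* solves the LMIs of finitely many sampled models with some margin, and a *verifier* looks for a model on which the solution fails. The main theorem of Masti, Grande, Peruffo and Fabiani [1, Th. 3.4] states that their version of this loop always stops, and that any controller it returns is certified by a Lyapunov function despite input saturation.

**Related work:** The proof sketched in [1] follows the treatment of unsaturated inputs in [2]. Weyl's inequality and a block-matrix norm computation show that the verifier's objective is Lipschitz continuous. Confining the gain variables to compact sets makes the Lipschitz constant uniform over the iterations [1, Th. 3.2]. The counterexamples are then uniformly separated, and compactness concludes.

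This pattern goes back to the cutting-plane and exchange methods of Kelley [3] and of Blankenship and Falk [4]. Mutapcic and Boyd [5] make it quantitative by counting disjoint balls, for bounded candidates and uniformly Lipschitz constraints. Other termination results for CEGIS concern different algorithms, whose learner picks a central candidate [6, 7] or whose verifier works on a finite grid [8].

For the Lyapunov property, [1] relies on the invariance conditions of [9]. These rest on Schur complements and on Hu and Lin's representation of a saturated feedback as a convex combination of linear ones [10].

**Contribution:** We prove the whole of [1, Th. 3.4] by evaluating the LMIs at suitable vectors. Specifically:

*i)* We remove the perturbation analysis. Each counterexample provides a linear function on the uncertainty set, which peaks at that counterexample because the verifier returns a worst case. Once divided by their peak values, these functions are $\varepsilon/\eta$-separated unit vectors of a finite-dimensional space.

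*ii)* We obtain the Lyapunov decrease on the returned ellipsoid from the same identity, using a single saturation pattern.

*iii)* As by-products, the compactness assumption on the gain variables disappears. For an exact verifier, we also get an iteration bound that does not depend on the size of the system matrices or of the gains. Estimating the number of iterations was listed as future work in [2].

The final ball count is the classical one, as in [5]. That a saturated input lies between two linear feedbacks is the observation behind [10]. Bounding a linear function of the saturation one channel at a time is a device of Alamo et al. [11]; see also [12]. The step we have not found in earlier analyses of this scheme is the normalisation in *i)*.

We fix the setting in §2, recall the algorithm and prove the theorem in §3, and work through an example in §4.

#### Notation

For $\bar u\in\mathbb R^p_+$, the $i$-th entry of $\mathrm{sat}(u)$ is the point of $[-\bar u_i,\bar u_i]$ nearest to $u_i$. A *pattern* is a diagonal $p\times p$ matrix $E$ with entries in $\{0,1\}$. For $Q\succ0$, we set $\mathcal E(Q):=\{x\mid x^\top Q^{-1}x\le1\}$. The smallest eigenvalue of a symmetric matrix is $\lambda_{\min}(\cdot)$.

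## 2 Problem formulation and preliminaries

### 2.1 System description

Consider the uncertain system

$$x(t+1)=A(t)x(t)+B(t)u(t),\qquad (A(t),B(t))\in\Omega,\tag{1}$$

where $\Omega\subset\mathbb R^{n\times n}\times\mathbb R^{n\times p}$ is nonempty and compact. We write $\omega=(A,B)$ for its elements. The goal is a stabilising law $u=\mathrm{sat}(Kx)$ that keeps the state in $\mathscr D:=\{x\mid l_ix\le1,\ i=1,\dots,\ell\}$, for given row vectors $l_i$.

In [1], $\Omega$ collects the Jacobians of a nonlinear plant over all states and fault modes. The theorem in question is a statement about (1), so the origin of $\Omega$ plays no role here.

### 2.2 LMIs for the saturated input

The design variables are a symmetric $Q\in\mathbb R^{n\times n}$ and $Y,Z\in\mathbb R^{p\times n}$. With $z_i$ the $i$-th row of $Z$, the state and input constraints are encoded by

$$\begin{bmatrix}1&l_iQ\\ Ql_i^\top&Q\end{bmatrix}\succeq0\quad(i\le\ell),\qquad \begin{bmatrix}\bar u_i^2&z_i\\ z_i^\top&Q\end{bmatrix}\succeq0\quad(i\le p).\tag{2}$$

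For a fixed $\tau\in[0,1]$, the dynamics enter through

$$\Xi(\omega,E):=\begin{bmatrix}\tau Q&0&M^\top\\0&(1-\tau)I&0\\M&0&Q\end{bmatrix},\qquad M=M(\omega,E):=AQ+B\big(EY+(I-E)Z\big).$$

Given $a,b\in\mathbb R^n$ and a pattern $E$, expanding the product gives the identity on which the proof rests:

$$\begin{bmatrix}a\\0\\ \pm b\end{bmatrix}^{\!\top}\Xi(\omega,E)\begin{bmatrix}a\\0\\ \pm b\end{bmatrix}=c\pm\psi(\omega),\qquad \begin{aligned}c&:=\tau a^\top Qa+b^\top Qb,\\ \psi(\omega)&:=2b^\top M(\omega,E)\,a.\end{aligned}\tag{3}$$

Here $c$ does not depend on $\omega$, and $\psi$ is linear in $\omega$. The restrictions of linear functions to $\Omega$ form a vector space of dimension

$$d:=\dim\operatorname{span}\Omega\le n(n+p),$$

which we equip with the norm $\|\psi\|_\Omega:=\max_{\omega\in\Omega}|\psi(\omega)|$.

## 3 CEGIS-based synthesis and its convergence

### 3.1 Learner's task

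Fix $\eta\ge\varepsilon>0$ and sets $\mathcal Y,\mathcal Z\subseteq\mathbb R^{p\times n}$. At iteration $k$, the learner holds samples $\mathcal S_k=\{\omega_1,\dots,\omega_k\}\subseteq\Omega$ and seeks $(Q,Y,Z)$ such that

$$\begin{gathered}\Xi(\omega,E)\succeq\varepsilon I\quad\text{for all }\omega\in\mathcal S_k\text{ and all patterns }E,\\ (2)\text{ holds},\qquad Q\preceq\eta I,\qquad Y\in\mathcal Y,\qquad Z\in\mathcal Z.\end{gathered}\tag{4}$$

In [1], the first line is imposed only at the vertices of the convex hull of $\mathcal S_k$. This is the same constraint, since $\Xi$ is affine in $\omega$. Moreover, [1] takes $\mathcal Y,\mathcal Z$ convex and compact, and selects a solution that maximises $\mathrm{trace}(Q)$. We allow any sets and any solution, which includes that choice.

The diagonal blocks of $\Xi$ show that every solution of (4) satisfies

$$\tau\le1-\varepsilon,\qquad \varepsilon I\preceq\tau Q\preceq Q\preceq\eta I.\tag{5}$$

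### 3.2 Verifier's task

Given the learner's triplet, the verifier finds the value and a global minimiser of

$$\lambda^*:=\min_{\omega\in\Omega,\ E}\ \lambda_{\min}\big(\Xi(\omega,E)\big).\tag{6}$$

The minimum exists because $\Omega$ is compact. As in [1], we assume that (4) and (6) are solved exactly.

### 3.3 The procedure and its analysis

> **Algorithm 1** (from [1])
>
> **Initialisation:** Choose $\omega_1\in\Omega$ and set $\mathcal S_1=\{\omega_1\}$.
>
> **Iteration $k=1,2,\dots$:**
>
> (L) If (4) is infeasible, declare infeasibility and exit. Otherwise take a solution $(Q,Y,Z)$.
>
> (V) Solve (6). If $\lambda^*>0$, return $(Q,Y,Z)$ and exit. Otherwise take a minimiser $(\omega_{k+1},E)$ and set $\mathcal S_{k+1}=\mathcal S_k\cup\{\omega_{k+1}\}$.

**Theorem 3.1.** *Let $\Omega$ be compact, $\omega_1\in\Omega$, $\tau\in[0,1]$ and $\eta\ge\varepsilon>0$. Within $(1+2\eta/\varepsilon)^d$ iterations, Algorithm 1 either declares infeasibility or returns a triplet $(Q,Y,Z)$ with $Q\succ0$.*

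*In the second case, $V(x)=x^\top Q^{-1}x$ is a control Lyapunov function for (1) on $\mathcal E(Q)$, with input $u=\mathrm{sat}(Kx)$ and $K=YQ^{-1}$. Precisely, $\tau<1$, $\mathcal E(Q)\subseteq\mathscr D$, and*

$$V\big(Ax+B\,\mathrm{sat}(Kx)\big)\le\tau V(x)\qquad\text{for all }x\in\mathcal E(Q),\ (A,B)\in\Omega.\tag{7}$$

**Proof.** *Termination.* Suppose that iteration $k$ produces a counterexample $(\omega_{k+1},E)$, and take a unit eigenvector of $\Xi(\omega_{k+1},E)$ for $\lambda^*\le0$. Its middle block vanishes because $1-\tau>0$, so we may write it as $(a,0,-b)$. Let $c$ and $\psi$ be as in (3). By (5), $\varepsilon\le c\le\eta$.

Both $(a,0,\pm b)$ are unit vectors, so (6) and (4) give, respectively,

$$c\pm\psi\ \ge\ \lambda^*=c-\psi(\omega_{k+1})\ \text{ on }\Omega,\qquad\qquad c-\psi\ \ge\ \varepsilon\ \text{ on }\mathcal S_k.$$

The first relation says that $\|\psi\|_\Omega=\psi(\omega_{k+1})=c-\lambda^*\ge c$. Hence $\psi_k:=\psi/\|\psi\|_\Omega$ has norm one, and

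$$\psi_k(\omega_{k+1})=1,\qquad\qquad \psi_k\le\frac{c-\varepsilon}{c}\le1-\frac\varepsilon\eta\ \text{ on }\mathcal S_k.\tag{8}$$

For $i<k$, evaluating at $\omega_{i+1}\in\mathcal S_k$ therefore gives $\|\psi_i-\psi_k\|_\Omega\ge\varepsilon/\eta$.

After $N$ counterexamples, the open balls of radius $r=\varepsilon/(2\eta)$ around $0,\psi_1,\dots,\psi_N$ are thus disjoint, and they lie in the ball of radius $1+r$ around $0$. Comparing volumes yields $N+1\le(1+1/r)^d$, which is the claimed bound.

*Lyapunov property.* Let $(Q,Y,Z)$ be returned. By (5), $Q\succ0$ and $\tau<1$. Fix $x\in\mathcal E(Q)$ and $\omega=(A,B)\in\Omega$, and set

$$u=\mathrm{sat}(Kx),\qquad x^+=Ax+Bu,\qquad a=Q^{-1}x,\qquad b=Q^{-1}x^+.$$

With $h=z_ia$, evaluating the second LMI of (2) at $(1,-ha)$ gives

$$0\le\bar u_i^2-2h^2+h^2V(x)\le\bar u_i^2-h^2.$$

So $|(Za)_i|\le\bar u_i$. The first LMI, with $h=l_ix$, likewise gives $|l_ix|\le1$, so $x\in\mathscr D$.

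Now $u_i$ is the point of $[-\bar u_i,\bar u_i]$ nearest to $(Ya)_i$, and this interval contains $(Za)_i$. Hence $u_i$ lies between $(Ya)_i$ and $(Za)_i$. Move each $u_i$ to one of these two endpoints, chosen so that $(B^\top b)_iu_i$ does not decrease. This selects a pattern $E$ with

$$b^\top B\big(EY+(I-E)Z\big)a\ \ge\ b^\top Bu.$$

For these $a$, $b$ and $E$, we have $\psi(\omega)\ge2b^\top x^+=2V(x^+)$ and $c=\tau V(x)+V(x^+)$ in (3). Since $\lambda^*>0$,

$$0\le c-\psi(\omega)\le\tau V(x)-V(x^+),$$

which is (7). ∎

By (7), $\mathcal E(Q)$ is invariant. Every closed-loop trajectory starting in it satisfies $V(x(t))\le\tau^tV(x(0))$, however $(A(t),B(t))$ varies in $\Omega$.

**Remark 3.2.** The proof replaces Weyl's inequality, the norm computation and the gain bounds of [1, Lemma 3.1 and Th. 3.2] by one division, namely (8). Lipschitz constants remain useful for solving (6) numerically, but the analysis of the loop does not need them.

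We also do not use the last step of the sketch in [1], according to which the convex hull of the samples eventually contains $\Omega$. That inclusion is impossible when $\Omega$ is a disc, for instance. The sketch is easily repaired by noting that a compact set contains no infinite uniformly separated sequence, but the repaired argument still uses the three ingredients just listed. □

**Remark 3.3.** Termination, without the explicit bound, persists if the verifier returns *any* pair $(\omega_{k+1},E)$ with $\lambda_{\min}(\Xi(\omega_{k+1},E))\le0$ whenever one exists. Define $c$ and $\psi$ from a corresponding unit eigenvector, and set $\psi_k:=\psi/c$. Then (3) and (4) give $\psi_k(\omega_{k+1})\ge1$ and $|\psi_k|\le1-\varepsilon/\eta$ on $\mathcal S_k$.

In an infinite run, $W=\operatorname{span}\mathcal S_k$ would be constant from some $k=m$ on. The functions $\psi_k$, $k\ge m$, are uniformly bounded on the spanning set $\mathcal S_m$, so a subsequence would converge uniformly on $\Omega\cap W$. This contradicts $\psi_i(\omega_{i+1})-\psi_k(\omega_{i+1})\ge\varepsilon/\eta$ for $i<k$. □

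## 4 Case study: a plant with two redundant actuators

To see the normalisation at work, consider

$$x^+=\tfrac32x+\phi_1u_1+\phi_2u_2,\qquad \phi\in[0,1]^2,\quad\max\{\phi_1,\phi_2\}=1,$$

so that at most one actuator is faulty. Take $\mathscr D=[-1,1]$, $\bar u=(1,1)$, $\tau=1/2$, $\eta=1$ and $\varepsilon=1/10$, and leave the gains unrestricted: $\mathcal Y=\mathcal Z=\mathbb R^2$. For $Q=1$, the first line of (4) reads $|M|\le3/5$ on the samples. The verifier accepts if $|M|<1/\sqrt2$ for all modes and patterns.

The triplet $Q=1$, $Y=Z=(-1,-1)^\top$ satisfies (2) and gives $|M|\le1/2$ in every mode. The learner is therefore always feasible, and Theorem 3.1 guarantees that a certified controller is returned. The certificate can only be regional, since $x\ge4$ forces $x^+\ge x$ for every admissible input.

Now start from the mode $\phi=(1,0)$. The learner does not see the second actuator, so $Q=1$, $Y=(-1,-s)^\top$, $Z=(-1,-1)^\top$ is a solution of maximal trace for every $s>2$. The worst case is then $\phi=(1,1)$, with $|M|=s-1/2$, and $\lambda^*\to-\infty$ as $s\to\infty$. No Lipschitz constant is valid for all these candidates. In contrast, the function

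$$\psi_1=\frac{\phi_1+s\phi_2-3/2}{s-1/2}$$

has norm one and satisfies (8) for every $s>2$.

## 5 Conclusion

For a compact uncertainty set, the convergence theorem of [1] follows from two evaluations of (3). The verifier's eigenvector gives termination, and the vectors $Q^{-1}x$ and $Q^{-1}x^+$ give the Lyapunov decrease on $\mathcal E(Q)$. With an exact verifier, the iteration bound depends only on $\eta/\varepsilon$ and $d$. It is exponential in $d$, and does not explain the seven or eight iterations observed in the experiments of [1].
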